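# A Funnel Restoration SQP Algorithm That Eventually Accepts Every Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential quadratic programming (SQP) for nonconvex problems with equality constraints and bounds. We propose a funnel strategy that compares the predicted decrease with the funnel width and narrows the funnel in proportion to the step length. Its acceptance test uses no penalty parameter, multipliers, second-order corrections, or watchdog. With either a trust region or a line search, and without any constraint qualification, the method reaches an approximate Fritz John point or an approximate stationary point of the constraint violation in $O(\varepsilon^{-2})$ steps, restoration included. It also has no Maratos effect. The line-search variant eventually takes unit steps whenever unit steps contract. On generic problems and under standard boundedness assumptions, every run of the trust-region variant either remains in restoration or converges quadratically to a strict local minimizer after finitely many rejections. An example shows that the existing funnel and filter tests can reduce the rate to linear.

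## 1 Introduction and Background

We study the nonlinearly constrained problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0,\tag{NCO}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$.

A globalization of SQP should bring the iterates near a solution at bounded cost and then stop interfering with Newton's method. Filter methods [13, 14] were designed with this aim. Funnel methods [15] replace the filter by a single decreasing bound on the constraint violation. Kiessling, Leyffer, and Vanaret [17] combined a funnel with standard QP subproblems and feasibility restoration, and found it competitive with a filter. They proved subsequential convergence to stationarity for the trust-region variant, and convergence to feasibility for the line-search variant. They also observed the Maratos effect, that is, the rejection of full steps near a solution, and concluded that fast convergence needs an additional device.

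Known devices include second-order corrections [26], the watchdog technique [8], a filter built on the Lagrangian [25], a second, nonmonotone filter [22], and curvature terms in the line search [2]. Corrections are also used to leave saddle points [5, 11].

Complexity theory has mostly addressed other algorithms. Two-phase short-step methods need $O(\varepsilon^{-2})$ evaluations without a constraint qualification [7], and a two-phase trust funnel is analyzed in [10]. The exponent $2$ is optimal for first-order methods even without constraints [6]. The single-phase bounds of this order in [1, 9, 12, 19] assume a uniformly regular Jacobian, an extended constraint qualification, a feasible start, or a routine that uniformly contracts the violation. Dimou and O'Neill [11] obtain the better exponent $3/2$ together with quadratic convergence. They treat equality constraints with independent gradients, using cubic subproblems, a merit function, and corrections.

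We show that a change in the acceptance test of [17] gives both a complexity bound and eventual noninterference.

**Contributions.**

1. We prove an $O(\varepsilon^{-2})$ bound for both globalization mechanisms. It needs no constraint qualification and no global QP solutions, and the feasibility tolerance is $\varepsilon^2$ (Theorem 1).
2. We prove that the line search eventually accepts the unit steps of any locally contracting SQP iteration (Theorem 3).
3. We prove quadratic convergence of the trust-region variant under uniqueness of multipliers and second-order sufficiency, the conditions used by Bonnans [4] for SQP without globalization (Theorem 4).
4. On generic problems, we prove that the whole sequence converges from remote starting points and that its limit is a strict local minimizer, unless restoration fails (Theorem 5).
5. We give a problem on which the test of [17] rejects the full step at every iteration (Proposition 1).

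We know of no earlier filter or funnel method that combines the complexity bound with fast local convergence.

**Outline.** Sections 2 and 3 describe the ingredients and the algorithm. Section 4 treats global convergence and complexity, and Section 5 treats fast convergence. Section 6 contains the example, and Section 7 concludes.

### Notation and Necessary Optimality Conditions

The subscript $k$ denotes the iteration, and $\|\cdot\|$ is the $\ell_\infty$ norm. We write $g=\nabla f$, $A=\nabla c\in\mathbb R^{n\times m}$, $h=\|c\|_1$, and

$$W(x,\lambda)=\nabla^2f(x)-\sum_j\lambda_j\nabla^2c_j(x),\qquad \Delta m_h(x;p)=h(x)-\|c(x)+A(x)^Tp\|_1 .$$

**Definition 1.** A point $x\ge0$ is an *$\varepsilon$-FJ point* if $h(x)\le\varepsilon^2$ and there are $\rho\ge0$, $\lambda$, and $\mu\ge0$ with

$$\rho+\|\lambda\|=1,\qquad \|\rho g(x)-A(x)\lambda-\mu\|_1\le\varepsilon,\qquad \mu^Tx\le\varepsilon^2 .$$

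For $\varepsilon>0$, it is an *$\varepsilon$-infeasible stationary point* if $h(x)>\varepsilon^2$ and $\Delta m_h(x;p)\le\varepsilon^2$ whenever $x+p\ge0$ and $\|p\|\le\varepsilon$.

The $0$-FJ points are the Fritz John (FJ) points. If $\rho>0$, division by $\rho$ gives the Karush–Kuhn–Tucker (KKT) conditions. The Mangasarian–Fromovitz constraint qualification (MFCQ) excludes $\rho=0$.

We often use the following observation. If $\varepsilon_j$-FJ points converge to $x$ and $\varepsilon_j\to0$, then their multipliers are bounded, and every limit of these is an FJ multiplier at $x$.

## 2 Algorithmic Ingredients

We follow the decomposition into four ingredients used in [17]. Throughout, $\tau_k>0$ is the funnel width. The constants $\sigma,\beta,\kappa\in(0,1)$, $\delta,w,\eta>0$, and $\nu,D\ge1$ are fixed.

### 2.1 Subproblem Method: Sequential Quadratic Programming

Given a symmetric matrix $W_k$, let

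$$m_f(d)=f_k+g_k^Td+\tfrac12d^TW_kd,\qquad \Delta m_f(d)=f_k-m_f(d).$$

The subproblem is

$$\min_d\ m_f(d)\quad\text{s.t.}\quad c_k+A_k^Td=0,\quad x_k+d\ge0,\quad\|d\|\le\Delta .\tag{QP}$$

The line-search variant omits the last constraint. We compute a KKT point $d$ of (QP), so that

$$g_k+W_kd-A_k\lambda-\mu+\xi=0,\qquad\mu\ge0,\qquad\mu^T(x_k+d)=0.\tag{1}$$

Here $\xi=0$ if the trust region is absent or inactive, and $\xi^Td=\Delta\|\xi\|_1$ otherwise. Multiplying (1) by $d$ gives

$$\Delta m_f(d)=\tfrac12d^TW_kd+\lambda^Tc_k+\mu^Tx_k+\xi^Td.\tag{2}$$

### 2.2 Globalization Mechanism: Trust Region or Line Search

Trial points have the form $x_k+\alpha d$. The trust-region variant uses $\alpha=1$ and requires the Cauchy condition

$$\Delta m_f(d)\ge-g_k^Tp-\nu\|p\|^2\quad\text{for all }p\text{ feasible for (QP)}.\tag{3}$$

The algorithm need not know $\nu$. For bounded $W_k$, condition (3) holds if $d$ is at least as good as the solution of the convex QP obtained by adding a bounded nonnegative multiple of the identity to $W_k$. A descent method started from that solution therefore suffices.

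The line-search variant tries $\alpha=1,\frac12,\frac14,\dots$ and requires

$$d^TW_kd\ge w\|d\|^2-\sigma\delta\tau_k.\tag{4}$$

This holds if $W_k$ is convexified so that $W_k\succeq wI$. It also holds without convexification when $d$ is short enough.

### 2.3 Constraint Relaxation Strategy: Feasibility Restoration

A restoration phase starts at $y_0=x_k$ and generates points $y_j\ge0$ with

$$h(y_j)-h(y_{j+1})\ge\eta\max_{y_j+p\ge0}\big\{\Delta m_h(y_j;p)-\nu\|p\|^2\big\}.\tag{5}$$

It stops at the first $j\ge1$ with $h(y_j)\le\beta\tau_k$. Remark 1 shows that the usual $\ell_1$ feasibility QP provides such steps.

### 2.4 Globalization Strategy: Funnel Method

Our *switching condition* is

$$\Delta m_f(d)\ge\delta\tau_k.\tag{6}$$

A step is of *$f$-type* if (6) holds and of *$h$-type* otherwise. The tentative funnel width is

$$\tau^+=\begin{cases}\tau_k&\text{for an $f$-type step},\\ \big(1-\kappa\alpha\min\{1,\|d\|\}\big)\,\tau_k&\text{for an $h$-type step}.\end{cases}\tag{7}$$

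The trial point is *acceptable* if

$$h(x_k+\alpha d)\le\tau^+\quad\text{and}\quad f(x_k+\alpha d)\le m_f(\alpha d)+(1-\sigma)\alpha\max\{\Delta m_f(d),\delta\tau_k\}.\tag{8}$$

For an $f$-type step with $\alpha=1$, the second inequality is the usual Armijo condition.

**A note on earlier rules.** In [17], the threshold in (6) is $\delta h_k^2$, each $h$-type step reduces the width by at least a fixed fraction, and $h$-type steps are not tested on $f$. Our rules have partial precedents. Bielschowsky and Gomes [3] tie the permitted infeasibility to an optimality measure. The feasibility phase of [10] uses the cube of the step length in its funnel update. Additive tolerances in descent tests appear in [20, 24].

The purpose of (7) is that a path of finite length cannot close the funnel. The purpose of (6) is that a funnel that stays open accepts all short steps.

## 3 A Funnel Restoration SQP Algorithm

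**Algorithm 1.** Choose $x_0\ge0$, $\lambda_0$, a positive $\tau_0\ge h(x_0)$, and an initial radius $\Delta=\bar\Delta\in(0,D]$. For $k=0,1,\dots$, proceed as follows.

1. Choose $W_k$ and set $\alpha=1$.
2. If (QP) is infeasible, go to Step 5. Otherwise compute $(d,\lambda,\mu)$. In the line-search variant, also go to Step 5 if $\|d\|>D$ and (6) fails.
3. If (8) fails, reject the trial point. With a trust region, set $\Delta\leftarrow\|d\|/2$ and return to Step 2. With a line search, halve $\alpha$ and repeat Step 3.
4. Set $x_{k+1}=x_k+\alpha d$, $\lambda_{k+1}=\lambda_k+\alpha(\lambda-\lambda_k)$, and $\tau_{k+1}=\tau^+$. If the trust region is active, set $\Delta\leftarrow\min\{2\Delta,D\}$. Begin the next iteration.
5. Run a restoration phase. Let $x_{k+1}$ be its last point, and set $\lambda_{k+1}=0$ and $\tau_{k+1}=\beta\tau_k$.

We omit termination tests, so every run is infinite. The quantities belonging to an accepted step are denoted by $d_k$, $\alpha_k$, $\Delta_k$, and $\mu_{k+1}$. By construction, $h_k\le\tau_k$, the widths are nonincreasing, and $\|d_k\|\le D$ on $h$-type iterations. We write

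$$\omega_k=1-\tau_{k+1}/\tau_k .$$

## 4 Global Convergence and Complexity of the Funnel SQP Algorithm

The following assumptions, as in [14], hold from now on.

**Assumption 1 (Standard assumptions).** All iterates and trial points, including those of restoration, lie in a compact convex set $X$. The matrices $W_k$ are bounded.

Consequently, there is $M\ge1$ such that $\|W_ks\|_1\le M\|s\|$ for all $s$, and such that for $x,x+s\in X$,

$$|f(x+s)-f(x)-g(x)^Ts-\tfrac12s^TW_ks|\le M\|s\|^2,\qquad\|c(x+s)-c(x)-A(x)^Ts\|_1\le M\|s\|^2.\tag{9}$$

Constants in $O(\cdot)$ do not depend on $k$ or $\varepsilon$.

**Remark 1.** Let $B$ satisfy $w\|p\|^2\le\frac12p^TBp\le\nu\|p\|^2$, and let $d$ maximize $\Delta m_h(y;p)-\frac12p^TBp$ subject to $y+p\ge0$. Then $\Delta m_h(y;d)$ is at least the maximum in (5), and it is at least $w\|d\|^2$. By (9) and the concavity of $\Delta m_h(y;\cdot)$,

$$h(y)-h(y+\alpha d)\ge\sigma\alpha\,\Delta m_h(y;d)\quad\text{whenever }\alpha\le\min\{1,(1-\sigma)w/M\}.$$

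Thus backtracking achieves (5) with one convex QP and a bounded number of evaluations.

### 4.1 Step Acceptance and Stationarity

**Lemma 1.** *There are constants $\theta,\theta_1,\theta_2>0$ with the following properties.*

*(a) A trial point is acceptable if $\alpha\|d\|^2\le\theta\tau_k$. In particular, the inner loop is finite.*

*(b) Every radius used at iteration $k$ is at least $\theta_1\sqrt{\tau_k}$. In the line-search variant, either $\alpha_k=1$ or $\alpha_k\|d_k\|^2>\theta\tau_k/2$.*

*(c) Every $f$-type iteration satisfies $f_k-f_{k+1}\ge\theta_2\tau_k$.*

*Proof.* (a) Set $\theta=\min\{1-\kappa,(1-\sigma)\delta\}/M$. By (9),

$$h(x_k+\alpha d)\le(1-\alpha)\tau_k+M\alpha^2\|d\|^2\le(1-\kappa\alpha)\tau_k\le\tau^+ .$$

Similarly, $f(x_k+\alpha d)-m_f(\alpha d)\le M\alpha^2\|d\|^2\le(1-\sigma)\alpha\delta\tau_k$.

(b) By (a), a rejection leaves a radius larger than $\frac12\sqrt{\theta\tau_k}$. The radius decreases in no other way, and $\tau_k$ is nonincreasing. Hence $\theta_1=\min\{\bar\Delta/\sqrt{\tau_0},\sqrt\theta/2\}$ works. If $\alpha_k<1$, apply (a) to the rejected step size $2\alpha_k$.

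(c) We have $\Delta m_f(\alpha d)=\alpha\Delta m_f(d)+\frac12\alpha(1-\alpha)d^TW_kd$. Therefore (6) and (8) give

$$f_k-f_{k+1}\ge\alpha_k\sigma\delta\tau_k+\tfrac12\alpha_k(1-\alpha_k)d_k^TW_kd_k .$$

For $\alpha_k=1$ the right side is $\sigma\delta\tau_k$. For $\alpha_k\le\frac12$, (4) and (b) bound it below by $\frac14w\alpha_k\|d_k\|^2\ge w\theta\tau_k/8$. ∎

The next lemma takes the place of a constraint qualification. Define

$$P(x,r)=\{p:\ c(x)+A(x)^Tp=0,\ x+p\ge0,\ \|p\|\le r\}.$$

**Lemma 2.** *Let $x\ge0$, $r>0$, and $a\ge0$. Suppose that $g(x)^Tp\ge-a$ for all $p\in P(x,r)$. Then there are $\rho\ge0$, $\lambda$, and $\mu\ge0$ with $\rho+\|\lambda\|=1$ and*

$$\mu^Tx+r\|\rho g(x)-A(x)\lambda-\mu\|_1\le\max\{a,h(x)\}.$$

*If $P(x,r)$ is empty, one can take $a=0$ and $\rho=0$.*

*Proof.* If $P(x,r)$ is nonempty, linear programming duality gives $\lambda$ and $\mu\ge0$ with

$$-\lambda^Tc-\mu^Tx-r\|g-A\lambda-\mu\|_1=\min_{p\in P(x,r)}g^Tp\ge-a .$$

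Use $|\lambda^Tc|\le\|\lambda\|h$ and divide by $1+\|\lambda\|$. If $P(x,r)$ is empty, Farkas' lemma gives $\lambda$ and $\mu\ge0$ with $\mu^Tx+r\|A\lambda+\mu\|_1<-\lambda^Tc$. Then $\lambda\ne0$, and we divide by $\|\lambda\|$. ∎

**Lemma 3.** *There is $K\ge1$ with the following properties.*

*(a) If iteration $k$ is an $h$-type or restoration iteration, then $x_k$ is a $K\sqrt{\tau_k}$-FJ point. If (QP) is infeasible, this holds with $\rho=0$.*

*(b) If a step is accepted with $\alpha_k=1$ and $\xi=0$, then $x_{k+1}$ is a $K\|d_k\|$-FJ point.*

*Proof.* (a) Put $r=\theta_1\sqrt{\tau_k}$. By Lemma 1(b), the points of $P(x_k,r)$ are feasible for (QP). If (QP) is infeasible, this set is empty and Lemma 2 applies.

Otherwise (6) fails. In the trust-region variant, (3) lets us apply Lemma 2 with $a=\delta\tau_k+\nu r^2$. In the line-search variant, (2) and (4) give

$$\tfrac12w\|d\|^2+\mu^Tx_k\le(2\delta+\|\lambda\|)\tau_k .$$

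With $\rho=1/(1+\|\lambda\|)$, it follows that $\rho\mu^Tx_k=O(\tau_k)$ and $\rho\|d\|=O(\sqrt{\tau_k})$. By (1), $\rho\|g_k-A_k\lambda-\mu\|_1\le\rho M\|d\|$. Hence $(\rho,\rho\lambda,\rho\mu)$ is a suitable multiplier.

(b) By (1) and the Lipschitz continuity of $g$ and $A$ on $X$,

$$\|g_{k+1}-A_{k+1}\lambda-\mu\|_1=O\big((1+\|\lambda\|)\|d_k\|\big).$$

Moreover, $\mu^Tx_{k+1}=0$ and $h_{k+1}\le M\|d_k\|^2$. Divide the multipliers by $1+\|\lambda\|$. ∎

### 4.2 Worst-Case Complexity

**Lemma 4.** *The number of $f$-type iterations with $k<N$ is $O(1/\tau_N)$.*

*Proof.* Let $F=\max_Xf-\min_Xf$. On an $h$-type iteration, $\|x_{k+1}-x_k\|\le D\omega_k/\kappa$. On a restoration iteration, $\omega_k=1-\beta$. In both cases $f_{k+1}-f_k\le K_1\omega_k$ for a constant $K_1$.

Consider $\Phi_k=(f_k-\min_Xf)/\tau_k\ge0$. By Lemma 1(c), each $f$-type iteration decreases $\Phi_k$ by at least $\theta_2$. Since $\omega_k/\tau_{k+1}=1/\tau_{k+1}-1/\tau_k$, every other iteration satisfies

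$$\Phi_{k+1}-\Phi_k\le(K_1+F)\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big).$$

Summing and using $\Phi_0\le F/\tau_0$ bounds the number of $f$-type iterations by $(K_1+F)/(\theta_2\tau_N)$. ∎

**Theorem 1.** *Let $\varepsilon\in(0,\frac12]$. With either mechanism, Algorithm 1 reaches an $\varepsilon$-FJ point or an $\varepsilon$-infeasible stationary point within $O(\varepsilon^{-2})$ steps, counting every restoration step. The number of rejections in Step 3 is $O(\varepsilon^{-2})$ with a trust region and $O(\varepsilon^{-2}\log\varepsilon^{-1})$ with a line search.*

*Proof.* Suppose that the run has produced $x_0,\dots,x_N$, possibly followed by part of a restoration phase, and has visited no point of either kind. By Lemma 3(a),

$$\tau_k>\varepsilon^2/K^2\quad\text{on each of its $h$-type and restoration iterations.}\tag{10}$$

Hence $\tau_N\ge\min\{\tau_0,\min\{\beta,1-\kappa\}\varepsilon^2/K^2\}$. Lemma 4 then gives $O(\varepsilon^{-2})$ iterations of $f$-type. We count the other steps in three groups.

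*$h$-type iterations with $\alpha_k=1$.* If the trust region is active, then $\|d_k\|\ge\theta_1\varepsilon/K$ by Lemma 1(b) and (10). Otherwise $\|d_k\|>\varepsilon/K$ by Lemma 3(b). Thus $\omega_k$ is at least a constant multiple of $\varepsilon$. Because $\sum_{k<N}\omega_k\le\log(\tau_0/\tau_N)$, there are $O(\varepsilon^{-1}\log\varepsilon^{-1})$ such iterations.

*$h$-type iterations with $\alpha_k<1$.* Lemma 1(b) gives

$$\omega_k\ge\kappa\alpha_k\|d_k\|^2/D^2\ge\kappa\theta\tau_k/(2D^2).$$

Each such iteration increases $1/\tau_k$ by at least $\kappa\theta/(2D^2)$, so there are $O(\varepsilon^{-2})$ of them.

*Restoration steps.* Consider a phase begun at iteration $k$, and a point $y_j$ with $j\ge1$ at which it continues. By (10), $h(y_j)>\beta\tau_k>\gamma\varepsilon^2$, where $\gamma=\beta/K^2<1$. We claim that there is $p$ with

$$y_j+p\ge0,\qquad\|p\|\le\varepsilon,\qquad\Delta m_h(y_j;p)\ge\gamma\varepsilon^2 .$$

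If $h(y_j)>\varepsilon^2$, this follows from Definition 1. If $h(y_j)\le\varepsilon^2$, then $P(y_j,\varepsilon)$ is nonempty, since otherwise Lemma 2 would make $y_j$ an $\varepsilon$-FJ point. Any $p$ in this set has $\Delta m_h(y_j;p)=h(y_j)$, which proves the claim.

Now insert $\gamma p/(2\nu)$ in (5). By concavity, $h(y_j)-h(y_{j+1})\ge\eta\gamma^2\varepsilon^2/(4\nu)$. The phase therefore has $O(1+\tau_k/\varepsilon^2)$ steps. Each completed phase multiplies the width by $\beta$. Hence there are $O(\log\varepsilon^{-1})$ phases, and their widths sum to at most $\tau_0/(1-\beta)$. The total is $O(\varepsilon^{-2})$.

It remains to count rejections. A rejection at least halves the radius, an acceptance at most doubles it, and it never falls below $\theta_1\sqrt{\tau_N}$. This gives at most $N+O(\log\varepsilon^{-1})$ rejections. In the line-search variant, $\|d_k\|\le\operatorname{diam}X$, so Lemma 1(b) allows $O(\log\varepsilon^{-1})$ rejections per iteration. ∎

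**Remark 2.** If MFCQ holds at all feasible points of $X$, compactness bounds $\rho$ away from zero for small $\varepsilon$. An $\varepsilon$-FJ point then has unscaled KKT residual $O(\varepsilon)$, with infeasibility and complementarity $O(\varepsilon^2)$.

### 4.3 Global Convergence to Stationary Points

**Theorem 2.** *Algorithm 1 has exactly one of the following outcomes.*

1. *A restoration phase does not terminate. Every accumulation point of its iterates is infeasible and is stationary for $h$ on $\{x\ge0\}$.*
2. *The funnel closes: $\tau_k\to0$. Infinitely many iterations are not of $f$-type, and every accumulation point of the corresponding iterates is an FJ point.*
3. *The funnel stays open: the sequence $(x_k)$ is infinite and $\inf_k\tau_k>0$. The iterates converge to an FJ point. For all large $k$, the first trial point is accepted, with $\alpha_k=1$ and no active trust region.*

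*Outcome 3 occurs whenever $(x_k)$ is infinite, restoration is invoked finitely often, and $\sum_k\|x_{k+1}-x_k\|<\infty$.*

*Proof.* In the first case, $h(y_j)$ decreases to a limit of at least $\beta\tau_k$, so the maximum in (5) tends to zero. At an accumulation point $y$, we obtain $\Delta m_h(y;z-y)\le\nu\|z-y\|^2$ for all $z\ge0$. Concavity gives $\Delta m_h(y;z-y)\le0$, which is stationarity.

The second case follows from Lemma 3(a).

In the third case there are finitely many restoration phases and, by Lemma 4, finitely many $f$-type iterations. Also $\sum\omega_k<\infty$, so $\sum\alpha_k\|d_k\|<\infty$ and the iterates converge. For large $k$ we have $\alpha_k\|d_k\|^2\le D\alpha_k\|d_k\|\to0$. Lemma 1(b) shows that eventually $\alpha_k=1$ and the trust region is inactive. From then on the radius never increases. It is bounded below, so only finitely many rejections occur. The limit is an FJ point by Lemma 3(b).

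Finally, $\omega_k\le\kappa\min\{1,\|x_{k+1}-x_k\|\}$ outside restoration. Under the last hypothesis, therefore, $\prod(1-\omega_k)>0$. ∎

## 5 Fast Convergence of the Funnel SQP Algorithm

In outcome 3, the algorithm eventually coincides with SQP without globalization. We now give conditions that force this outcome.

### 5.1 Line-Search Method

Let $z_k$ consist of $x_k$ and, optionally, multipliers that are updated with the same step size. Thus $z_{k+1}=z_k+\alpha_kp_k$, where $p_k$ has primal part $d_k$. Let $S$ be a nonempty closed convex set, for example a single solution. Let $r_k$ be the distance from $z_k$ to $S$ in any fixed norm.

**Theorem 3.** *Let $R,C>0$ and $q\in[0,1)$. Suppose that at every iteration $k\ge k_0$ with $r_k\le R$, the subproblem is feasible and*

$$\operatorname{dist}(z_k+p_k,S)\le q\,r_k,\qquad\|d_k\|\le Cr_k .$$

*If $r_{k_0}\le\min\{R,D/C\}$, then the funnel stays open, $r_k\to0$, and $\alpha_k=1$ for all large $k$. This holds however small $\tau_{k_0}$ is.*

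*Proof.* If $k\ge k_0$ and $r_k\le\min\{R,D/C\}$, restoration is not invoked. Convexity of the distance gives $r_{k+1}\le(1-(1-q)\alpha_k)r_k$. By induction, this holds for all $k\ge k_0$. Hence

$$\alpha_k\|d_k\|\le\frac{C}{1-q}(r_k-r_{k+1}).$$

The step lengths are summable, so $\inf\tau_k>0$. Since $\alpha_k\|d_k\|^2\le D\alpha_k\|d_k\|\to0$, Lemma 1(b) gives $\alpha_k=1$ for large $k$. Then $r_{k+1}\le qr_k$. ∎

The proof uses no constraint qualification, no second-order condition, and not even (4). It covers every superlinear SQP direction. It also covers linearly convergent schemes whose iteration map is differentiable at the solution with spectral radius below one, since such a map contracts toward the solution in a suitable norm.

### 5.2 Trust-Region Method

A truncated trust-region step need not point along the Newton step, and its multipliers may be inaccurate. We therefore need a different argument. From now on we use exact Hessians, $W_k=W(x_k,\lambda_k)$.

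Let $x^*$ be a KKT point with multipliers $(\lambda^*,\mu^*)$. Set $f^*=f(x^*)$, $W^*=W(x^*,\lambda^*)$, $Q(v)=v^TW^*v$, and

$$I=\{i:\mu_i^*>0\},\qquad J=\{i:x_i^*=\mu_i^*=0\},\qquad\mathcal C=\{v:A(x^*)^Tv=0,\ v_I=0,\ v_J\ge0\}.$$

The *second-order sufficient condition* (SOSC) is that $Q>0$ on $\mathcal C\setminus\{0\}$.

**Definition 2 (Semistability, cf. [4]).** The KKT point $x^*$ is *semistable* if its multipliers are unique and, for every nonzero $u\in\mathcal C$, there is $u'\in\mathcal C$ with $(W^*u)^T(u'-u)<0$.

Unique multipliers and SOSC imply semistability, with $u'=0$. Nondegenerate saddle points are also semistable. We use three known facts about a semistable point.

**(F1)** No FJ multiplier at $x^*$ has $\rho=0$, since it could be added to $(\lambda^*,\mu^*)$. Consequently, suppose that $x\to x^*$ with $x,\mu\ge0$ and

$$\|g(x)-A(x)\lambda-\mu\|+\mu^Tx=o(1+\|\lambda\|).$$

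Normalization and passage to the limit show that $(\lambda,\mu)\to(\lambda^*,\mu^*)$.

**(F2)** Uniqueness of multipliers is equivalent to MFCQ at $x^*$ for the system $c(x)=0$, $x_I=0$, $x_i\ge0$ $(i\notin I)$ [18]. Robinson's stability theorem [21] then gives the following. For $x,y$ near $x^*$ with $y\ge0$ and $y_I=0$, there is $y'\ge0$ with

$$y'_I=0,\qquad c(x)+A(x)^T(y'-x)=0,\qquad\|y'-y\|=O\big(\|c(x)+A(x)^T(y-x)\|\big).$$

**(F3)** The second condition in Definition 2 says that the multiplier is noncritical. Hence, near $(x^*,\lambda^*,\mu^*)$, the error bound

$$\|x-x^*\|+\|\lambda-\lambda^*\|+\|\mu-\mu^*\|=O\big(\|g(x)-A(x)\lambda-\mu\|+\|c(x)\|+\|\min\{x,\mu\}\|\big)$$

holds, with the minimum taken componentwise [16, Section 1.3].

Write $e_k=\|x_k-x^*\|$. For the analysis only, define $V(x)=f(x)-f^*-(\lambda^*)^Tc(x)$. Taylor's theorem gives

$$V(x)=(\mu^*)^Tx+\tfrac12Q(x-x^*)+o(\|x-x^*\|^2).\tag{11}$$

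Suppose that $x_k\to x^*$ and $W_k\to W^*$. If $p\to0$ and $c_k+A_k^Tp=0$, expansion at $x_k$ gives $V(x_k+p)=m_f(p)-f^*+o(\|p\|^2)$. Together with (3), this yields

$$V(x_{k+1})\le V(x_k+p_k)+(\nu+M)\|p_k\|^2+o(\|p_k\|^2+\|d_k\|^2)\tag{12}$$

for any $p_k\to0$ feasible for the subproblem that produced $d_k$.

The key step is to show that the error cannot remain comparable to $\sqrt{\tau_k}$.

**Lemma 5.** *Suppose that the trust-region iterates converge to a semistable point $x^*$. Then restoration is invoked finitely often, $(\lambda_k,\mu_k)\to(\lambda^*,\mu^*)$, and*

$$\liminf_{k\to\infty}\frac{e_k+e_{k+1}}{\sqrt{\tau_k}}=0.\tag{13}$$

*Proof.* If the funnel stays open, the claims follow from Theorem 2, the estimate in the proof of Lemma 3(b), and (F1).

Suppose that $\tau_k\to0$. By Lemma 3(a), infinitely many restoration phases would give an FJ multiplier at $x^*$ with $\rho=0$. There are therefore finitely many. It follows that infinitely many iterations are of $h$-type, and that $\tau_{k+1}/\tau_k\to1$ because $d_k\to0$.

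*Step 1: A small predicted decrease implies a small error.* Consider any subsequence on which $\Delta m_f(d_k)/\tau_k$ is bounded above. By (3) and Lemma 2 with $r=\theta_1\sqrt{\tau_k}$, the point $x_k$ is an $O(\sqrt{\tau_k})$-FJ point. By (F1), $\rho$ is bounded away from zero.

Division by $\rho$ gives multipliers $(\lambda',\mu')\to(\lambda^*,\mu^*)$ with gradient residual $O(\sqrt{\tau_k})$ and $(\mu')^Tx_k=O(\tau_k)$. In particular, $\|\min\{x_k,\mu'\}\|=O(\sqrt{\tau_k})$, and eventually $\mu'\ge\mu^*/2$. Now (F3), (11), and $h_k\le\tau_k$ give

$$e_k=O(\sqrt{\tau_k}),\qquad(\mu^*)^Tx_k=O(\tau_k),\qquad|V(x_k)|+|f_k-f^*|=O(\tau_k).\tag{14}$$

*Step 2: Estimate (14) holds for all large $k$.* It holds on $h$-type iterations by Step 1. On such an iteration $l$, apply (F2) with $x=x_l$, taking $y$ to be $x_l$ with its $I$-components set to zero. By (14), this gives a linearized-feasible step of length $O(\tau_l)$, which lies in the trust region for large $l$. Thus (3) gives $\Delta m_f(d_l)\ge-O(\tau_l)$, and (8) gives $f_{l+1}\le f^*+O(\tau_l)$.

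Let $k$ be a late $f$-type iteration, and let $l<k<j$ be the neighboring $h$-type iterations. Then $\tau_j=\tau_k\ge(1-\kappa)\tau_l$, and

$$\sigma\Delta m_f(d_k)\le f_k-f_{k+1}\le f_{l+1}-f_j\le O(\tau_k).$$

Hence Step 1 applies to the whole sequence. In particular, $\|d_k\|\le e_k+e_{k+1}=O(\sqrt{\tau_k})$.

*Step 3: The multipliers converge.* By (2) and Step 2,

$$\mu_{k+1}^Tx_k+\Delta_k\|\xi\|_1=O\big((1+\|\lambda_{k+1}\|)\tau_k\big).$$

Since $\Delta_k\ge\theta_1\sqrt{\tau_k}$, we have $\|\xi\|=o(1+\|\lambda_{k+1}\|)$. Thus (1) and (F1) give $(\lambda_k,\mu_k)\to(\lambda^*,\mu^*)$, and $W_k\to W^*$.

*Step 4: Rescaling.* By (14), the sequences

$$u_k=(x_k-x^*)/\sqrt{\tau_k},\qquad\Psi_k=V(x_k)/\tau_k$$

are bounded. Take any subsequence with $u_k\to u$. The relations $h_k\le\tau_k$, $(\mu^*)^Tx_k=O(\tau_k)$, and $x_k\ge0$ imply $u\in\mathcal C$.

Let $v\in\mathcal C$ satisfy $\|v-u\|<\theta_1$. Apply (F2) with $x=x_k$ and $y=x^*+\sqrt{\tau_k}\,v$. The residual is $c(y)+O(\|y-x_k\|^2)=O(\tau_k)$, so

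$$p_k:=y'-x_k=\sqrt{\tau_k}\,(v-u)+o(\sqrt{\tau_k}).$$

For large $k$, this step is feasible for (QP). By (11) and $y'_I=0$,

$$V(y')=\tfrac12\tau_kQ(v)+o(\tau_k),\qquad V(x_k)\ge\tfrac12\tau_kQ(u)+o(\tau_k).$$

Using (12) and $\tau_{k+1}/\tau_k\to1$, we obtain along the subsequence

$$\liminf(\Psi_k-\Psi_{k+1})\ge\tfrac12Q(u)-\tfrac12Q(v)-(\nu+M)\|v-u\|^2 .$$

The choice $v=u$ shows that the left side is nonnegative. If $u\ne0$, take $u'$ from Definition 2 and $v=u+t(u'-u)$ with small $t>0$. The left side is then positive.

If (13) failed, $\|u_k\|+\|u_{k+1}\|$ would be bounded away from zero for large $k$. Applying the preceding conclusion to convergent subsequences of $(u_k,u_{k+1})$ would give $\liminf_{k\to\infty}(\Psi_k-\Psi_{k+2})>0$. This contradicts the boundedness of $\Psi_k$. ∎

**Theorem 4.** *Suppose that the trust-region iterates converge to a semistable point $x^*$.*

*(a) If SOSC holds, then the funnel stays open and $e_{k+1}=o(e_k)$. If the second derivatives are locally Lipschitz, then $(x_k,\lambda_k)$ converges Q-quadratically.*

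*(b) If $J=\emptyset$ and each $d_k$ is a local minimizer of its subproblem, then SOSC holds.*

*Proof.* (a) We first show that, for some $\gamma>0$ and all $x\ge0$ near $x^*$,

$$\gamma\|x-x^*\|^2\le V(x)+h(x)^2/\gamma.\tag{15}$$

Otherwise there are $y_j\to x^*$ with $y_j\ge0$ and $V(y_j)+jh(y_j)^2<t_j^2/j$, where $t_j=\|y_j-x^*\|>0$. By (11), $h(y_j)=o(t_j)$ and $(\mu^*)^Ty_j=O(t_j^2)$. A limit $v$ of $(y_j-x^*)/t_j$ then lies in $\mathcal C\setminus\{0\}$ and has $Q(v)\le0$. This contradicts SOSC.

Let $k$ be large with $e_k\le\frac12\theta_1\sqrt{\tau_k}$. Applying (F2) with $y=x^*$ gives $y'$ with $\|y'-x^*\|=O(e_k^2)$ and $V(y')=O(e_k^4)$. The step $p_k=y'-x_k$ has length at most $2e_k$ and is feasible for (QP). By (12), (15), and $h_{k+1}\le M\|d_k\|^2$,

$$\gamma e_{k+1}^2\le O(e_k^2)+o(\|d_k\|^2).$$

Since $\|d_k\|\le e_k+e_{k+1}$, we conclude that $\|d_k\|\le K_2e_k$ for a constant $K_2\ge2$. Hence the trust region is inactive whenever $k$ is large and

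$$e_k<\theta_1\sqrt{\tau_k}/K_2.\tag{16}$$

In that case $\xi=0$, and (1) gives

$$g_{k+1}-A_{k+1}\lambda_{k+1}-\mu_{k+1}=\int_0^1\big[W(x_k+td_k,\lambda_{k+1})-W_k\big]d_k\,dt=o(\|d_k\|).\tag{17}$$

Also $c_{k+1}=O(\|d_k\|^2)$ and $\min\{x_{k+1},\mu_{k+1}\}=0$. Thus (F3) yields $e_{k+1}=o(e_k)$.

Because $\tau_{k+1}\ge(1-\kappa)\tau_k$, inequality (16) passes from $k$ to $k+1$ for large $k$. By (13), it holds for arbitrarily large $k$, and so it holds for all large $k$. The step lengths are therefore summable, and the funnel stays open by Theorem 2.

For Lipschitz second derivatives, put $E_k=e_k+\|\lambda_k-\lambda^*\|$. Then (17) and (F3) give $E_{k+1}=O(E_k(E_k+E_{k+1}))$, so $E_{k+1}=O(E_k^2)$.

(b) By (13), the trust region is inactive along a subsequence. Since $J=\emptyset$, the bounds outside $I$ are inactive at $x_{k+1}$ for large $k$. Along this subsequence, local minimality gives $v^TW_kv\ge0$ whenever $A_k^Tv=0$ and $v_I=0$.

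By (F2), the linear system $A(x^*)^Tv=0$, $v_I=0$ has full row rank. Every vector of $\mathcal C$ is therefore a limit of such vectors, and $Q\ge0$ on $\mathcal C$. A nonzero $u\in\mathcal C$ with $Q(u)=0$ would minimize $Q$ on $\mathcal C$, contrary to Definition 2. ∎

### 5.3 Quadratic Convergence from Remote Starting Points

We now remove the assumption that the iterates converge. Call (NCO) *nondegenerate* if every FJ point is a semistable KKT point with $J=\emptyset$, and distinct FJ points have distinct objective values. This property is generic, by an argument in the manner of [23].

**Lemma 6.** *Let $f$ and $c$ be of class $C^\infty$. For almost every $b\in\mathbb R^m$, and then for almost every $a\in\mathbb R^n$, the problem with objective $f(x)-a^Tx$ and constraints $c(x)=b$, $x\ge0$ is nondegenerate.*

*Proof.* By Sard's theorem, almost every $b$ is a regular value of the restriction of $c$ to each coordinate subspace $\{x_{\mathcal A}=0\}$. Fix such a $b$. The active constraint gradients are then independent at every feasible point, so all FJ points are KKT points with unique multipliers.

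Each set $\mathcal M_{\mathcal A}=\{x:c(x)=b,\ x_{\mathcal A}=0\}$ is empty or is a manifold of dimension $n-m-|\mathcal A|$. For $x\in\mathcal M_{\mathcal A}$ and $\mu$ supported on $\mathcal A$, define

$$\Gamma_{\mathcal A}(x,\lambda,\mu)=g(x)-A(x)\lambda-\mu .$$

The domain has dimension $n$, and each KKT triple with active set $\mathcal A$ is a preimage of $a$.

Almost every $a$ avoids the images of the hypersurfaces $\{\mu_i=0\}$, $i\in\mathcal A$, which gives $J=\emptyset$. Almost every $a$ is also a regular value of every $\Gamma_{\mathcal A}$. Regularity means $W^*\mathcal C+\mathcal C^\perp=\mathbb R^n$. Thus $Q$ is a nonsingular form on the subspace $\mathcal C$, which gives semistability.

Finally, consider pairs of regular preimages of a common value $a$, possibly for different active sets, with primal parts $x\ne x'$. These pairs lie on countably many smooth branches parametrized by $a$. On a branch, the gradient of $f(x(a))-a^Tx(a)$ is $-x(a)$, because $g(x)-a$ is normal to $\mathcal M_{\mathcal A}$. The difference of the two objective values therefore has nonzero gradient and vanishes only on a null set. ∎

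**Theorem 5.** *Let (NCO) be nondegenerate, with locally Lipschitz second derivatives. Run the trust-region variant with exact Hessians, and let each step be a local minimizer of (QP) satisfying (3). Under Assumption 1, one of the following holds for every starting point.*

1. *A restoration phase does not terminate, and its accumulation points are infeasible stationary points of $h$.*
2. *The iterates converge to a strict local minimizer, and $(x_k,\lambda_k)$ converges Q-quadratically. Only finitely many iterations involve a rejection, an active trust region, or restoration.*

*Proof.* Exclude the first case. By Theorems 2 and 4, it suffices to show that $x_k$ converges to an FJ point. This is known if the funnel stays open, so assume $\tau_k\to0$.

The set $Z$ of FJ points in $X$ is compact. Its points are isolated by (F1) and (F3), so it is finite. For large $k$, the set $P(x_k,\theta_1\sqrt{\tau_k})$ is nonempty, since otherwise Lemma 2 would yield an FJ point with $\rho=0$. Hence restoration ceases, and (3) gives $\Delta m_f(d_k)\ge-o(1)$. By (8), $f_{k+1}\le f_k+o(1)$ on $h$-type iterations.

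Let $k_1<k_2<\cdots$ be the $h$-type iterations, and let $z_j$ be a point of $Z$ nearest to $x_{k_j}$. By Theorem 2, $\|x_{k_j}-z_j\|\to0$. Since $f$-type steps decrease $f$,

$$f_{k_{j+1}}\le f_k\le f_{k_j}+o(1)\qquad\text{for }k_j<k\le k_{j+1}.\tag{18}$$

The set $f(Z)$ is finite, so $f(z_j)$ is eventually nonincreasing and hence eventually constant. By nondegeneracy, $z_j$ eventually equals a single point $x^*$. Then (18) gives $f_k\to f(x^*)$.

Suppose that $y\ne x^*$ is another accumulation point. Since $f(y)=f(x^*)$, it is not an FJ point. Thus, for some $\varepsilon>0$, the set $B=\{x\in X:\|x-y\|\le2\varepsilon\}$ contains no $\varepsilon$-FJ point. By Lemma 3(a), every late iteration with $x_k\in B$ is of $f$-type.

For such an iteration put $r=\min\{\Delta_k,\varepsilon/(2\nu)\}$. Lemma 1(b) gives $h_k\le\tau_k\le\varepsilon r$ for large $k$. If $\Delta m_f(d_k)\le\varepsilon r/2$, then (3) and Lemma 2 with $a=\varepsilon r$ would make $x_k$ an $\varepsilon$-FJ point. Consequently,

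$$f_k-f_{k+1}\ge\tfrac12\sigma\varepsilon\min\{\|d_k\|,\varepsilon/(2\nu)\}.$$

Each time a late iterate comes within $\varepsilon$ of $y$, the sequence must leave $B$ before the next $h$-type iteration. In doing so it travels a distance of at least $\varepsilon$, and $f$ decreases by at least $\sigma\varepsilon^2/(4\nu)$. This happens infinitely often, contradicting the convergence of $f_k$. Hence $x_k\to x^*$. ∎

## 6 Insights from an Illustrative Example

In the Maratos example reported in [17], full steps are rejected only in the first iterations, and the final convergence is fast. The following example shows that the rejections can persist. Yuan [27] gave an example of this kind for nonsmooth trust-region methods.

Write $(t,s)=(x_1-1,x_2-1)$ for the shifted coordinates of $x\in\mathbb R^2$. Let $\sigma\le\frac34$ and $b=1/\sigma$, and consider

$$\min\ \tfrac12t^2+b(s+t^2)\quad\text{s.t.}\quad s+t^2=0,\quad x\ge0.\tag{19}$$

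The solution is $t=s=0$, with $\lambda^*=b$. The bounds are inactive there, the constraint gradient is nonzero, and SOSC holds. We start from $(t,s)=(\frac12,0)$ with $\lambda_0=b$, $\tau_0=100$, and $\bar\Delta\ge1$. The radius updates are those of Algorithm 1, which agree with the run tabulated in [17].

**Proposition 1.** *On (19), the trust-region funnel method of [17], with any $\delta\in(0,1)$, rejects the full SQP step at every iteration. Its iterates are $(t_k,s_k)=(2^{-k-1},0)$.*

*Proof.* Suppose that the current point is $(t,0)$ with $0<t\le\frac12$, that $\lambda=b$, and that $\Delta\ge2t$. Then $W=\operatorname{diag}(1,0)$. On the linearized constraint $t^2+2td_t+d_s=0$, the model equals $\frac12(t+d_t)^2$.

The full step is $(-t,t^2)$. Its predicted decrease $(b+\frac12)t^2$ exceeds $\delta h^2=\delta t^4$, so the Armijo test applies. Its actual decrease is $\frac12t^2<\sigma(b+\frac12)t^2$, so it is rejected.

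The radius becomes $t/2$, and the step becomes $(-t/2,0)$. Its predicted decrease is $(b+\frac38)t^2$, and its actual decrease is $(\frac34b+\frac38)t^2$. It is accepted as an $f$-type step. The second row of (1) gives $\lambda=b$, and the new radius is $t$. The hypothesis therefore holds again at $(t/2,0)$. ∎

No $h$-type step occurs, so the filter method described in [17] produces the same iterates. SQP without globalization solves (19) in two steps, through the point $(0,t^2)$.

Algorithm 1 follows the same halving steps until it accepts a full step. These steps have total length at most $\frac12$, so $\tau_k\ge\tau_0/2$ throughout. By Lemma 1(a), a full step is accepted after finitely many iterations. The model is exact along the following step, which is accepted and reaches the solution.

## 7 Conclusion

A funnel does not have to close for SQP to converge. When its width sets the switching threshold and shrinks in proportion to the distance traveled, one analysis gives an $O(\varepsilon^{-2})$ bound for both globalization mechanisms without a constraint qualification. On nondegenerate problems, and unless restoration fails, the trust-region variant reaches a strict local minimizer and intervenes only finitely often.

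The results assume bounded iterates and bounded Hessian matrices. We claim no fast local rate for Hessian approximations whose unit steps fail to contract, and we have not assessed the method numerically.
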